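# Sequential Probabilistic Validation of Uncertain Systems: A Short Proof of the Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Alamo, Tempo, Luque and Ramirez on Sequential Probabilistic Validation (SPV). The theorem prescribes how many samples suffice to validate a sequence of candidate designs when some violations are tolerated. We observe that, after a change of variable, the prescribed sample size is a multiple of $1+t+t^2/2$. Since this is at most $\mathrm e^t$, Markov's inequality with the same parameter $t$ gives the required confidence directly. No function is differentiated, optimized or inverted, and no monotonicity property of the binomial distribution is needed. The hypotheses, the constants and the strict inequality in the conclusion are all preserved.

## 1 Introduction

Randomized algorithms replace a design requirement for all values of the uncertainty by a test on finitely many random values [13]. Their basic question is how many samples make the test reliable.

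Non-sequential methods, such as the scenario approach [2,3], draw all the samples at once. Sequential methods produce one candidate after another and test each on new samples. In the scheme of Oishi [12], a single violation rejects the candidate, and the total probability of error is spread over the iterations by means of a convergent series.

Alamo, Tempo, Luque and Ramirez [1] extended this scheme to tests that tolerate violations. Their main result, [1, Theorem 5], is an explicit size for each validation set. Its proof passes through five auxiliary statements, three of which are established with derivative computations. Later work such as [10] quotes the underlying tail estimate from [1]. Shorter arguments based on the quadratic Chernoff bound appear in related problems [5,8], but that bound leads to larger sample sizes.

The contribution of this paper is a proof of [1, Theorem 5] that consists of one short lemma and a union bound. The exponential form of Markov's inequality is the classical method of Bernstein and Chernoff [7,11], and the union bound is that of [12,1]. The simplification lies in the step between them: the parameter in Markov's inequality is read off from the sample size, which is recognized as a truncated exponential series.

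Section 2 fixes the notation and Section 3 proves the lemma. Section 4 recovers the non-sequential design bounds of [1] and is not needed afterwards. Section 5 describes SPV algorithms, and Section 6 proves the theorem. Section 7 compares the argument with earlier ones, and Section 8 concludes.

## 2 Problem statement

Let the uncertainty $w$ have distribution $\Pr_{\mathcal W}$ on a set $\mathcal W$, and let $\Theta$ be a set of design parameters. A measurable function $g:\Theta\times\mathcal W\to\{0,1\}$ takes the value $1$ exactly when $\theta$ violates the specifications at $w$. Expectation is written $\mathbb E$.

**Definition 1 [probability of violation].** For $\theta\in\Theta$, set
$$V(\theta):=\Pr\nolimits_{\mathcal W}\{g(\theta,w)=1\}.$$

A test with sample size $N$ and level $m$ draws $N$ independent samples from $\Pr_{\mathcal W}$ and accepts $\theta$ if at most $m$ of them are violations. Given an accuracy $\eta\in(0,1)$ and a confidence parameter $\delta\in(0,1)$, we want the probability of ever accepting a design with $V(\theta)>\eta$ to be less than $\delta$. The sample sizes are expressed through
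$$\lambda(m,\delta):=m+\sqrt{2m\ln\frac1\delta}+\ln\frac1\delta .$$

## 3 Sample complexity for a single test

We use two elementary facts: $1-x<\mathrm e^{-x}$ for $x>0$, and $1+t+t^2/2\le \mathrm e^t$ for $t\ge0$.

**Lemma 1.** *Let $m\ge0$ and $\delta\in(0,1)$. Let $S$ be a sum of $N$ independent $\{0,1\}$-valued variables, each of mean $p$. If $Np\ge\lambda(m,\delta)$, then $\Pr\{S\le m\}<\delta$.*

**Proof:** Write $\lambda=\lambda(m,\delta)$, so that $Np\ge\lambda>0$. If $m=0$, the probability is $(1-p)^N<\mathrm e^{-\lambda}=\delta$.

If $m>0$, define $t>0$ by $\delta=\mathrm e^{-mt^2/2}$. Then
$$\lambda=m\left(1+t+\frac{t^2}{2}\right)\le m\,\mathrm e^{t}. \tag{1}$$
Markov's inequality and independence give
$$\Pr\{S\le m\}\le \mathrm e^{mt}\,\mathbb E\,\mathrm e^{-tS}
=\mathrm e^{mt}\bigl(1-p(1-\mathrm e^{-t})\bigr)^N
<\mathrm e^{\,mt-Np(1-\mathrm e^{-t})}. \tag{2}$$
By $Np\ge\lambda$ and (1), the last exponent is at most
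$$mt-\lambda+\lambda\mathrm e^{-t}\;\le\; mt-\lambda+m\;=\;-\frac{mt^2}{2}\;=\;\ln\delta .\qquad\square$$

The case $p=\eta$ is the explicit binomial bound [1, Corollary 1].

**Corollary 1.** *If $m\geq 0$ is an integer and $N\eta\ge\lambda(m,\delta)$, then $m<N$ and*
$$B(N,\eta,m):=\sum_{i=0}^m\binom Ni\eta^i(1-\eta)^{N-i}<\delta .$$

**Proof:** The sum is $\Pr\{S\le m\}$ for $p=\eta$, so it is less than $\delta$. It would equal $1$ if $m\ge N$. $\square$

**Remark 1.** Lemma 1 and Corollary 1 also hold with $\lambda$ replaced by the threshold that comes from [1, Lemma 2],
$$\lambda^*(m,\delta):=\inf_{a>1}\frac a{a-1}\left(\ln\frac1\delta+m\ln a\right).$$
For $m=0$ the two thresholds coincide. For $m>0$ the expression is continuous in $a$ and tends to infinity at both ends of $(1,\infty)$. It therefore has a minimizer $a$, and (2), which is valid for every $t>0$, gives the claim with $t=\ln a$.

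## 4 Sample complexity for non-sequential design

The next two corollaries are [1, Theorems 3 and 4]. By Remark 1, each holds with either $\lambda$ or $\lambda^*$.

### 4.1 Finite families

**Corollary 2.** *Let $\Theta$ have at most $n_C$ elements, $n_C\ge1$, and let $N\eta\ge\lambda(m,\delta/n_C)$. Draw $N$ independent samples. With probability greater than $1-\delta$, every $\theta\in\Theta$ with at most $m$ violations among them satisfies $V(\theta)\le\eta$.*

**Proof:** By Lemma 1, each design with $V(\theta)>\eta$ is accepted with probability less than $\delta/n_C$. There are at most $n_C$ such designs. $\square$

### 4.2 Convex scenario design

Let $\Theta\subset\mathbb R^{n_\theta}$ be closed and convex, and let $g(\theta,w)=0$ mean $f(\theta,w)\le0$, where $f$ is convex in $\theta$. Assume that, for every finite sample, the problem of minimizing $c^T\theta$ over $\Theta$ under the sampled constraints has a unique solution and a feasible set with nonempty interior. Let $\hat\theta_N$ be the solution for $N$ independent samples. Campi and Garatti [3] proved that, for $N\ge n_\theta$,
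$$\Pr\{V(\hat\theta_N)>\eta\}\le B(N,\eta,n_\theta-1). \tag{3}$$
We quote (3), as [1] does, and use it only in this subsection.

**Corollary 3.** *Under these assumptions, if $N\eta\ge\lambda(n_\theta-1,\delta)$, then $V(\hat\theta_N)\le\eta$ with probability greater than $1-\delta$.*

**Proof:** Corollary 1 shows that $N\ge n_\theta$ and that the right side of (3) is less than $\delta$. $\square$

## 5 Sequential algorithms with a validation step

We now recall the algorithms of [1, Section 5]. An SPV algorithm is given a *level function* $m(k)$ and a *cardinality function* $M(k,\eta,\delta)$, both with nonnegative integer values. For $k=1,2,\ldots$ it performs the following steps.

(i) Produce a candidate $\hat\theta_k\in\Theta$.

(ii) Draw $M_k=M(k,\eta,\delta)$ samples $v^{(1)},\ldots,v^{(M_k)}$ from $\Pr_{\mathcal W}$, independently of each other and of the past.

(iii) Declare $\hat\theta_k$ a *probabilistic solution* if
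$$S_k:=\sum_{\ell=1}^{M_k}g(\hat\theta_k,v^{(\ell)})\le m(k).$$

(iv) Stop, or proceed to iteration $k+1$.

The rules in (i) and (iv) may be any measurable, possibly randomized, functions of the past. The algorithm may declare many solutions, and it need not stop.

## 6 The validation sample size

**Definition 2 [failure function].** A failure function is a sequence $\mu(1),\mu(2),\ldots$ of numbers in $(0,1)$ whose sum is at most $1$.

We can now prove the main result.

**Theorem 1 ([1, Theorem 5]).** *Let $\eta,\delta\in(0,1)$, let $m(\cdot)$ be any level function and let $\mu(\cdot)$ be any failure function. Run an SPV algorithm with*
$$M(k,\eta,\delta)=\left\lceil\frac1\eta\left(m(k)+\ln\frac1{\delta\mu(k)}+\sqrt{2m(k)\ln\frac1{\delta\mu(k)}}\right)\right\rceil .$$
*Then, with probability greater than $1-\delta$, every candidate declared a probabilistic solution satisfies $V(\hat\theta_k)\le\eta$.*

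**Proof:** Let $F_k$ be the event that iteration $k$ is executed and accepts a candidate with $V(\hat\theta_k)>\eta$. Condition on everything that precedes step (ii) of that iteration.

If the algorithm has already stopped, or if $V(\hat\theta_k)\le\eta$, then $F_k$ cannot occur. Otherwise $S_k$ is a sum of $M_k$ independent $\{0,1\}$-valued variables of mean $p=V(\hat\theta_k)$, and
$$M_k\,p\ge M_k\,\eta\ge\lambda\bigl(m(k),\delta\mu(k)\bigr),$$
so Lemma 1 applies. In all cases the conditional probability of $F_k$ is less than $\delta\mu(k)$. Hence $\Pr(F_k)<\delta\mu(k)$, and
$$\Pr\Bigl(\bigcup_{k\ge1}F_k\Bigr)\le\sum_{k\ge1}\Pr(F_k)<\delta\sum_{k\ge1}\mu(k)\le\delta .\qquad\square$$

**Remark 2.** The same proof covers graded violations $g:\Theta\times\mathcal W\to[0,1]$, with $V(\theta):=\mathbb E\,g(\theta,w)$. Let $X\in[0,1]$ have mean $p$. As in Hoeffding [9], convexity gives $\mathbb E\,\mathrm e^{-tX}\le1-p(1-\mathrm e^{-t})$, so the equality in (2) becomes "$\le$". For $m=0$, use $\Pr\{X=0\}\le1-p$.

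## 7 Comparison with other proofs

**The original proof.** Both proofs rest on an exponential moment bound and a union bound. The table shows what becomes of each auxiliary statement of [1].

| Statement in [1] | Argument in [1] | Present argument |
|---|---|---|
| Lemma 1 | Weighting and completing a binomial sum | Markov's inequality in (2) |
| Lemma 2 | Solving for $N$, and differentiating $a\ln a/(a-1)$ to obtain $m<N$ | Only $1-x<\mathrm e^{-x}$ remains |
| Corollary 1 | Substituting $a=r+\sqrt{2(r-1)}$, and differentiating $h(r)=\sqrt{2(r-1)}-\ln a$ | The series bound (1) |
| Property 4 | Differentiating $B(N,\eta,m)$ in $\eta$, with two cases for the sign | Not needed |
| Property 1 | Property 4 and a union bound | The union bound |

Two observations account for the difference. First, under the substitution $r=1+t^2/2$, the inequality $h(r)\ge0$ of [1] becomes $1+t+t^2/2\le\mathrm e^t$. This scalar fact is thus implicit in [1], and in the variable $t$ it is immediate from the series. We then use $a=\mathrm e^t$, where [1] uses $a=1+t+t^2/2$, so there is no logarithm to estimate.

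Second, we apply the tail estimate at the true probability of violation $p$. The exponent in (2) is linear in $p$, so the comparison with $\eta$ is immediate. A bound of this linear form also underlies Catoni's inequalities in learning theory [4].

**The optimized Chernoff bound.** For $Np>m>0$, a second route first optimizes the parameter in (2) to obtain
$$\Pr\{S\le m\}\le \mathrm e^{-m(x-1-\ln x)},\qquad x=Np/m$$
(see [11, Corollary 4.2]). One then checks that $x-1-\ln x$ increases for $x>1$ and bounds its inverse. The required estimate is Chatzigeorgiou's bound on the Lambert function,
$$-W_{-1}(-\mathrm e^{-u-1})<1+\sqrt{2u}+u,\qquad u>0,$$
which is proved in [6] by differentiation and is another form of the scalar fact in (1). Lemma 1 dispenses with the optimization, the monotonicity check and the inversion, because its parameter $t$ does not depend on $N$ or $p$.

**The quadratic Chernoff bound.** The estimate $\Pr\{S\le m\}\le\exp\bigl(-(Np-m)^2/(2Np)\bigr)$ for $Np>m$, used in [5,8], is inverted by solving a quadratic. With $L=\ln(1/\delta)$, it requires
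$$Np\ge m+L+\sqrt{2mL+L^2}.$$
This threshold always exceeds $\lambda(m,\delta)$, by a factor of two when $m=0$, so it does not yield Theorem 1.

## 8 Conclusions

The validation sample size of [1] is $m(1+t+t^2/2)/\eta$, rounded up, where $m>0$ is the level and $\mathrm e^{-mt^2/2}$ is the probability of error allotted to the test. In this form its validity follows from one application of Markov's inequality, and a union bound over the iterations gives the full SPV theorem. The same lemma supplies the explicit sample sizes for finite families and, together with (3), for convex scenario design.
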